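\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Byzantine-Resilient Heavy-tailed Gradient Descent:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tao et al.\ (2023) proposed a federated gradient method that tolerates Byzantine devices when the loss gradients have only coordinate-wise second moments. We give a short, self-contained proof of its guarantees for strongly convex, convex and non-convex risks. A single application of Markov's inequality controls the heavy tails, the trimming and the adversary together. For every fixed Byzantine fraction $\alpha$, we recover the stated theorems for the unmodified algorithm, with fewer hypotheses. The stated rate cannot be proved with a constant independent of $\alpha$: in that form it is false, and no algorithm attains it. After one tuning parameter is changed, the same proof gives the corrected rate. This implies the stated rate in every regime where some algorithm can attain it for strongly convex risks.
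\end{abstract}

\section{Introduction}

In federated learning at the network edge, a server trains a model with $d$ parameters by querying $m$ devices, each of which keeps $n$ samples. The replies can be unreliable for two reasons. A fraction $\alpha$ of the devices may be Byzantine, and the honest devices may hold heavy-tailed data.

Tao et al.~\cite{Tao} address both problems with an algorithm called BHGD. The devices softly truncate their gradients, and the server takes a coordinate-wise trimmed mean. Their main result, \cite[Lemma 1 and Theorems 1--3]{Tao}, states that the gradient error is $\cO(\cE_0)$ uniformly over the parameter space, where
\begin{equation}\label{eq:E0}
\cE_0=\alpha d\sqrt{\frac{\log(mn)}{n}}+d\sqrt{\frac{\log(mn)}{mn}},
\end{equation}
and converts this into guarantees for three classes of risks. The proof imports a deviation bound for the local estimator, treats the aggregation on top of it, and gives a separate convergence argument for each class. This raises the following question.

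\emph{Can one elementary estimate handle both the heavy tails and the Byzantine devices, and what rate does it give?}

\subsection{Main Contributions}

In the first part, we analyse BHGD for an arbitrary truncation scale $s$. The proof (Section~\ref{sec:analysis}) quotes no result from robust statistics. It allows the Byzantine set to depend on the data and to change in every round. It has two consequences.
\begin{itemize}
\item With the parameters of \cite{Tao}, the error is $\cO(d\sqrt{\log(mn)/n})$. For each fixed $\alpha\in(0,\frac12)$ this is $\cO(\cE_0)$, and we obtain Theorems 1--3 of \cite{Tao}. In the two convex cases we also allow the minimizer to lie on the boundary.
\item With a retuned scale, the error is
\begin{equation}\label{eq:rate}
\cO\left(\sqrt{\frac{\alpha d}{n}}+d\sqrt{\frac{\log(mn)}{mn}}\right),
\end{equation}
with a constant that stays bounded as $\alpha\to0$. This is $\cO(\cE_0)$ whenever
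\begin{equation}\label{eq:cond}
\sqrt{\alpha d/n}=\cO(\cE_0).
\end{equation}
\end{itemize}

We do not prove the bound $\cO(\cE_0)$ uniformly over all $(\alpha,m,n,d)$, because it is false. In the second part, we show that \eqref{eq:cond} is necessary for any algorithm to satisfy \cite[Theorem 1]{Tao}. We also show that our bound for the original parameters has the right order, so the retuning cannot be avoided.

\subsection{Technical Challenges}

The trimmed mean keeps a set of devices that depends on the data and on the attack. Following \cite{Yin}, the analysis in \cite{Tao} splits the error into sums over the good devices, the trimmed good devices and the surviving Byzantine devices. It then needs one concentration lemma for the worst device and another for the average. The second of these, \cite[Lemma 3]{Tao}, is where the stated rate goes wrong. It applies Holland's bound \cite{Holland} to the pooled sample of all good devices. That bound requires a scale computed from the pooled sample size, whereas the algorithm computes it from $n$. The resulting truncation bias is common to all devices and does not average out.

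We avoid the split. The trimmed mean always lies between two averages of $m-2b$ uncorrupted local estimates, where $b$ is the number trimmed from each side. To control all such averages at once, we run the Chernoff argument with $e^y$ replaced by
\[
h(y)=e^y+\cosh y-1 .
\]
This function dominates $e^y$ and is bounded away from zero. Leaving a device out of the sum therefore costs only a constant factor, whichever device it is.

For convergence, one inequality for a projected step covers both convex cases. It replaces the co-coercivity lemmas, the reciprocal recursion and the first-exit argument used in \cite{Tao}.

\subsection{Related Work}

The model and the plan of combining a covering argument with inexact gradient descent come from \cite{Yin,Tao}. The local estimator is Holland's \cite{Holland}, built on the truncation function of Catoni and Giulini \cite{CG}. Bounding the exponential of a truncated variable by a quadratic is Catoni's idea \cite{Catoni}. The later paper \cite{Tao26} treats heavy tails with a different, momentum-based algorithm.

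The comparison of corrupted and clean order statistics that we use appears in \cite[Lemma 2]{Xie} and \cite[Proposition 3.3.2]{OOR}. The property that all large subsets have accurate means is called resilience in \cite{SCV}. Optimal deviation bounds for trimmed means under finite variance are proved in \cite{LM,OOR} through quantile estimates and Bernstein-type inequalities. There the amount trimmed grows with the logarithm of the inverse failure probability. After covering, this would require $m\gtrsim d\log(mn)$, which neither \cite{Tao} nor we assume. Our $\log h$ plays the role of a smooth, one-sided version of the clipping in \cite{LM}. We have not seen this form of the argument elsewhere.

We claim no novelty for the rate \eqref{eq:rate} itself. Zhu et al.~\cite[Table 1]{Zhu} list it, up to logarithms, for the trimmed mean under bounded covariance. They also give a lower bound of order $\sqrt{\alpha/n+d/(mn)}$ and approach it with high-dimensional robust estimators. Ng, Berrett and Yu \cite{Ng} determine the cost of batch contamination in univariate mean estimation, which under second moments is $\alpha/n$ in squared error. Our Theorem~\ref{th:lower} is the standard two-point argument for such bounds, written for the assumptions of \cite{Tao}.

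Our one-step inequality is an inexact version of \cite[Lemma 2.3]{BT}, of the kind used in \cite{SLB}. For the non-convex case we keep the telescoping argument of \cite{Yin,Tao}, which is already short.

\subsection{Road Map}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states and proves the upper bounds. Section~\ref{sec:lower}, on which they do not depend, shows where the stated rate fails. Section~\ref{sec:concl} concludes.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Edge Federated Learning Problem}

Device $i\in[m]$ holds samples $z_{i1},\dots,z_{in}$. All $mn$ samples are independent with law $\cD$, and $mn\ge3$. For a loss $\ell$, let $R(w)=\E_{z\sim\cD}\,\ell(w,z)$, with gradient $\nabla R(w)=\E\nabla\ell(w,z)$. Let $w^*$ minimize $R$ over $\cW\subseteq\mathbb{R}^d$. All norms are Euclidean.

In each round, an adversary who knows all the data picks at most $\alpha m$ devices, where $0<\alpha<\frac12$, and replaces their messages arbitrarily. It cannot alter the stored samples. The server reads a missing message as zero.

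\subsection{Preliminaries}

We use Assumptions 1--4 of \cite{Tao}.

\begin{assumption}\label{A1}
$\cW$ is compact and convex, with diameter at most $\Delta$.
\end{assumption}

\begin{assumption}\label{A2}
$R$ is $L$-smooth: $R(x)\le R(w)+\langle\nabla R(w),x-w\rangle+\frac L2\|x-w\|^2$ for all $x,w\in\cW$.
\end{assumption}

\begin{assumption}\label{A3}
For all $z$ and $k\in[d]$, the function $\nabla_k\ell(\cdot,z)$ is $L_k$-Lipschitz. We put $\widehat L=(\sum_kL_k^2)^{1/2}$.
\end{assumption}

\begin{assumption}\label{A4}
$\E[(\nabla_k\ell(w,z))^2]\le v$ for all $w\in\cW$ and $k\in[d]$.
\end{assumption}

For $0\le\lambda\le L$, the risk is $\lambda$-strongly convex if the inequality in Assumption~\ref{A2} holds in reverse with $\lambda$ in place of $L$. The case $\lambda=0$ is convexity.

Our lemmas and theorems have explicit constants. Asymptotic notation is used only to compare rates, and it hides the same quantities as in \cite{Tao}. Namely, $mn$ is large, $v$ and $\Delta$ are constants, and $\widehat L$ lies between a positive constant and a power of $mn$. The trimming fraction $\beta$ defined below is $\cO(\alpha)$ and is bounded away from $\frac12$.

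\section{Byzantine-Resilient Heavy-tailed Gradient Descent}\label{sec:main}

\subsection{Algorithm Design}

Let $\phi(y)=y-y^3/6$ for $|y|\le\sqrt2$, and $\phi(y)=\frac{2\sqrt2}{3}\operatorname{sign}(y)$ otherwise. Its smoothed version is
\[
\psi(x)=\E_\epsilon\,\phi\big((1+\epsilon)x\big),\qquad \epsilon\sim\mathcal N(0,1/\tau).
\]
The local estimate of device $i$ has coordinates
\begin{equation}\label{eq:local}
g_{i,k}(w)=\frac sn\sum_{j=1}^n\psi\left(\frac{\nabla_k\ell(w,z_{ij})}{s}\right).
\end{equation}
This is the estimator of \cite{Tao}, where the Gaussian integral is written in closed form. We define $g_i(w)$ by \eqref{eq:local} for \emph{every} device, whether or not the device reports it.

\begin{algorithm}[h]
\caption{BHGD \cite{Tao}, with a free scale}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w_0\in\cW$, $s>0$, $\tau\ge1$, horizon $T$, and an integer $b=\beta m$ with $\lfloor\alpha m\rfloor\le b<m/2$.
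\FOR{$t=0,\dots,T-1$}
\STATE The server broadcasts $w_t$, and each good device $i$ returns $g_i(w_t)$.
\STATE In each coordinate, the server drops the $b$ largest and the $b$ smallest values received and averages the rest. Call the resulting vector $g(w_t)$.
\STATE Let $w_{t+1}$ be the projection of $w_t-g(w_t)/L$ onto $\cW$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The parameters chosen in \cite{Tao} are
\[
s_0=\sqrt{\frac{nv}{2u_0}},\qquad \tau_0=\sqrt{2u_0},\qquad\text{where } u_0=\log\big((\Delta n\widehat L)^d(m+1)d(mn)^d\big).
\]

\subsection{Theoretical Results}

Assumptions~\ref{A1}--\ref{A4} are in force throughout. Define
\begin{align*}
u&=\log(2d)+d\log(mn)+d\log\big(1+6\Delta\widehat L\sqrt{mn/v}\big),\\
\cE(s)&=\frac{\sqrt d}{1-2\beta}\left[\frac sn\Big(\beta+\frac um\Big)+\frac{8v}{s}\right]+\sqrt{\frac{dv}{mn}} .
\end{align*}

\begin{lemma}\label{le:unif}
With probability at least $1-(mn)^{-d}$, we have $\|g(w)-\nabla R(w)\|\le\cE(s)$ simultaneously for all $w\in\cW$, all Byzantine sets and all Byzantine messages.
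\end{lemma}

The next three theorems hold on the event of Lemma~\ref{le:unif}, and hence with probability at least $1-(mn)^{-d}$. In each of them, $\cE$ is any number with $\cE\ge\cE(s)$.

\medskip\noindent\textbf{Strongly convex population risks:} The following bound is that of \cite[Theorem 1]{Tao}, with $2$ in place of $4$. We do not need $\nabla R(w^*)=0$, which the proof there uses.

\begin{theorem}\label{th:sc}
If $R$ is $\lambda$-strongly convex with $\lambda>0$, then for every $T\ge1$,
\[
R(w_T)-R(w^*)\le L\Big(1-\frac{\lambda}{L+\lambda}\Big)^{2T}\|w_0-w^*\|^2+\frac{2L}{\lambda^2}\cE^2 .
\]
\end{theorem}

\noindent\textbf{General convex population risks:} The bound in \cite[Theorem 2]{Tao} is $16\Delta\cE+\cE^2/(2L)$, under the further assumption that $\cW$ contains a ball around $w^*$. We drop that assumption.

\begin{theorem}\label{th:cvx}
If $R$ is convex and $T=\lceil L\|w_0-w^*\|/\cE\rceil$, then $R(w_T)-R(w^*)\le2\Delta\cE$.
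\end{theorem}

\noindent\textbf{Non-convex population risks:} For the horizon $T=2L(R(w_0)-R(w^*))/\cE^2$ of \cite[Theorem 3]{Tao}, the hypothesis below is exactly \cite[Assumption 6]{Tao}.

\begin{theorem}\label{th:nc}
Let $T\ge2L(R(w_0)-R(w^*))/\cE^2$ be a positive integer. Suppose that $\|\nabla R\|\le G$ on $\cW$, and that $\cW$ contains the ball of radius $T(G+\cE)/L$ around $w_0$. Then $\min_{0\le t<T}\|\nabla R(w_t)\|\le\sqrt2\,\cE$.
\end{theorem}

The rates follow by substituting a value for $s$.

\begin{corollary}\label{cor}
(i) For the original parameters, $\cE(s_0)=\cO(d\sqrt{\log(mn)/n})$. This is $\cO(\cE_0)$ when $\alpha+m^{-1/2}$ is bounded away from zero, and in particular for fixed $\alpha$.

(ii) For $s_*=\sqrt{nv/(\beta+u/m)}$,
\[
\cE(s_*)\le\frac{10}{1-2\beta}\sqrt{dv\Big(\frac\beta n+\frac u{mn}\Big)} ,
\]
which gives \eqref{eq:rate}. This is $\cO(\cE_0)$ under \eqref{eq:cond}, and in particular when $\alpha\ge1/(d\log(mn))$ or $\alpha\le d\log(mn)/m$.
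\end{corollary}

\begin{proof}
Both $u$ and $u_0$ are $\Theta(d\log(mn))$, so $\tau_0\ge1$. At $s=s_0$, the square bracket in $\cE(s)$ is $\cO(\sqrt{uv/n})$. At $s=s_*$ it equals $9\sqrt{v(\beta+u/m)/n}$. In both cases $u\ge1$ lets us absorb the last term of $\cE(s)$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}\label{sec:analysis}

\noindent\textbf{Notation:} The letter $S$ ranges over the subsets of $[m]$ of size $m-2b$. We write $F_t=R(w_t)-R(w^*)$ and $r_t=\|w_t-w^*\|$.

\subsubsection{Proof of Lemma~\ref{le:unif}}

We use two elementary lemmas. The second is the key step.

\begin{lemma}\label{le:psi}
The function $\psi$ is $2$-Lipschitz, and $e^{\pm\psi(x)}\le1\pm x+4x^2$ for all $x$.
\end{lemma}

\begin{lemma}\label{le:key}
Let $Y_1,\dots,Y_m$ be independent, with $\E e^{\pm Y_i}\le e^\kappa$ for both signs. With probability at least $1-2e^{-u}$,
\[
\max_S\Big|\sum_{i\in S}Y_i\Big|\le b+2m\kappa+u .
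\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:psi}]
The function $\phi$ is odd and $1$-Lipschitz, with $|\phi(y)|\le\min\{1,|y|\}$. Also $|\phi(y)-y|\le y^2$, since the left side is $|y|^3/6$ for $|y|\le\sqrt2$ and at most $|y|$ otherwise. As $e^t\le1+t+t^2$ for $|t|\le1$, we get $e^{\phi(y)}\le1+y+2y^2$. Put $y=\pm(1+\epsilon)x$ and apply Jensen's inequality, using $\E(1+\epsilon)^2=1+1/\tau\le2$. The Lipschitz constant of $\psi$ is at most $\E|1+\epsilon|\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:key}]
Let $h(y)=e^y+\cosh y-1=\frac32e^y+\frac12e^{-y}-1$. Then $h(y)\ge e^y$, and the AM--GM inequality gives $h(y)\ge\sqrt3-1>e^{-1/2}$. Use the first bound on $S$ and the second on the remaining $2b$ indices. For every $S$ this gives
\[
\exp\Big(\sum_{i\in S}Y_i-b\Big)\le\prod_{i=1}^mh(Y_i).
\]
The product does not depend on $S$. Its factors are independent, and $\E h(Y_i)\le2e^\kappa-1\le e^{2\kappa}$. By Markov's inequality, it exceeds $e^{2m\kappa+u}$ with probability at most $e^{-u}$. The same argument applies to $-Y_1,\dots,-Y_m$.
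\end{proof}

We now prove Lemma~\ref{le:unif} in three steps.

\emph{Removing the adversary.} Fix $w$ and $k$. Let $y_1\le\dots\le y_m$ be the sorted values $g_{i,k}(w)$, and let $\tilde y_1\le\dots\le\tilde y_m$ be the sorted values received. For $b<j\le m-b$, at least $j$ of the entries $y_1,\dots,y_{j+b}$ arrive unchanged, so $\tilde y_j\le y_{j+b}$. Symmetrically, $\tilde y_j\ge y_{j-b}$. Averaging over $j$ places $g_k(w)$ between the mean of $y_1,\dots,y_{m-2b}$ and the mean of $y_{2b+1},\dots,y_m$. Hence
\begin{equation}\label{eq:M}
|g_k(w)-\nabla_kR(w)|\le M_k(w):=\max_S\Big|\frac1{m-2b}\sum_{i\in S}g_{i,k}(w)-\nabla_kR(w)\Big| ,
\end{equation}
and $M_k$ does not depend on the attack.

\emph{A fixed parameter.} Let $\mu=\nabla_kR(w)$ and $Y_i=\frac ns(g_{i,k}(w)-\mu)$. By Lemma~\ref{le:psi}, Assumption~\ref{A4} and independence of the samples,
\[
\E e^{\pm Y_i}\le e^{\mp n\mu/s}\Big(1\pm\frac\mu s+\frac{4v}{s^2}\Big)^n\le e^{4nv/s^2}.
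\]
Lemma~\ref{le:key} now gives, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:point}
M_k(w)\le\frac{s\,(b+8mnv/s^2+u)}{n(m-2b)}=\frac1{1-2\beta}\left[\frac sn\Big(\beta+\frac um\Big)+\frac{8v}s\right].
\end{equation}

\emph{All parameters.} Let $\varepsilon=\sqrt{v/(mn)}/(3\widehat L)$. A maximal $\varepsilon$-separated subset of $\cW$ is an $\varepsilon$-net, and by comparing volumes it has at most $(1+2\Delta/\varepsilon)^d$ points. So \eqref{eq:point} holds at all net points and for all $k$, except with probability at most
\[
2d(1+2\Delta/\varepsilon)^de^{-u}=(mn)^{-d}.
\]
Each $g_{i,k}$ is $2L_k$-Lipschitz and $\nabla_kR$ is $L_k$-Lipschitz, so $M_k$ is $3\widehat L$-Lipschitz. Passing from the net to $\cW$ therefore adds at most $\sqrt{v/(mn)}$ to \eqref{eq:point}. By \eqref{eq:M}, every coordinate of $g(w)-\nabla R(w)$ is at most $\cE(s)/\sqrt d$ in absolute value. \qed

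\subsubsection{Proof of Theorem~\ref{th:sc}}

We first derive the one-step inequality, for any $\lambda\ge0$. Write $w=w_t$ and $w^+=w_{t+1}$, and let $x\in\cW$. Smoothness and strong convexity at $w$ give
\[
R(w^+)-R(x)\le\langle\nabla R(w),w^+-x\rangle+\tfrac L2\|w^+-w\|^2-\tfrac\lambda2\|w-x\|^2 .
\]
The optimality condition of the projection gives
\[
\langle g(w),w^+-x\rangle\le L\langle w-w^+,w^+-x\rangle=\tfrac L2\big(\|w-x\|^2-\|w^+-w\|^2-\|w^+-x\|^2\big).
\]
Add the two inequalities and use $\|g(w)-\nabla R(w)\|\le\cE$ to obtain
\begin{equation}\label{eq:step}
R(w_{t+1})-R(x)\le\tfrac{L-\lambda}2\|w_t-x\|^2-\tfrac L2\|w_{t+1}-x\|^2+\cE\|w_{t+1}-x\| .
\end{equation}
The last two terms together are at most $\cE^2/(2L)$.

Now let $\lambda>0$, $c=\cE/\lambda$ and $\rho=L/(L+\lambda)$. Since $w^*$ is a minimizer, strong convexity gives $F_{t+1}\ge\frac\lambda2r_{t+1}^2$. With $x=w^*$, \eqref{eq:step} then yields $(L+\lambda)r_{t+1}^2-2\cE r_{t+1}\le(L-\lambda)r_t^2$. Completing the square,
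\[
\big((L+\lambda)r_{t+1}-\lambda c\big)^2\le(L^2-\lambda^2)r_t^2+\lambda^2c^2\le L^2\max\{r_t,c\}^2 .
\]
Thus $r_{t+1}\le\rho\max\{r_t,c\}+(1-\rho)c$, and $r_t\le\rho^tr_0+c$ by induction. Apply \eqref{eq:step} once more, with $(a+c)^2\le\frac32a^2+3c^2$:
\[
F_T\le\tfrac{L-\lambda}2r_{T-1}^2+\frac{\cE^2}{2L}\le\tfrac34(L-\lambda)\rho^{2T-2}r_0^2+2Lc^2 .
\]
Finally $\frac34(L-\lambda)\le L\rho^2$, because $\theta=\lambda/L$ satisfies $(1-\theta)(1+\theta)^2\le1+\theta-\theta^2\le\frac54$. \qed

\subsubsection{Proof of Theorem~\ref{th:cvx}}

We may assume $r_0>0$. Take $\lambda=0$ in \eqref{eq:step}. The choices $x=w^*$ and $x=w_t$ give, respectively,
\[
F_{t+1}\le\tfrac L2(r_t^2-r_{t+1}^2)+\Delta\cE,\qquad F_{t+1}\le F_t+\frac{\cE^2}{2L}.
\]
By the second inequality, $F_T\le F_t+(T-t)\cE^2/(2L)$. Average this over $t=1,\dots,T$ and telescope the first inequality. Since $T-1\le Lr_0/\cE\le T$,
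\[
F_T\le\frac{Lr_0^2}{2T}+\Delta\cE+\frac{(T-1)\cE^2}{4L}\le\frac{r_0\cE}2+\Delta\cE+\frac{r_0\cE}4\le2\Delta\cE ,
\]
as claimed. \qed

\subsubsection{Proof of Theorem~\ref{th:nc}}

Each step has length at most $(G+\cE)/L$ before projection. By induction, the projection is inactive in all $T$ rounds. Smoothness then gives
\[
F_{t+1}-F_t\le\frac{\|g(w_t)\|^2-2\langle\nabla R(w_t),g(w_t)\rangle}{2L}\le\frac{\cE^2-\|\nabla R(w_t)\|^2}{2L}.
\]
Summing over $t<T$ and using $F_T\ge0$, we get $\min_{t<T}\|\nabla R(w_t)\|^2\le\cE^2+2LF_0/T\le2\cE^2$. \qed

\section{Limits of the Stated Rate}\label{sec:lower}

\subsection{Instance Design}

Let $\cW$ be the unit ball and $\ell(w,z)=\frac12\|w-z\|^2$. For $0<p\le1$, let $\cD_p$ put mass $p$ on $p^{-1/2}(1,\dots,1)$ and mass $1-p$ on $0$. Let $\cD_0$ be the point mass at $0$. Assumptions~\ref{A1}--\ref{A4} hold with $\Delta=2$, $L=L_k=1$ and $v=4$, and $R$ is $1$-strongly convex.

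The mean of $\cD_p$ is $\mu_p=\sqrt p\,(1,\dots,1)$, and $\nabla R(w)=w-\mu_p$. If $pd\le1$, then $w^*=\mu_p$ and the excess risk of $w$ is $\frac12\|w-\mu_p\|^2$.

\subsection{Theoretical Results}

\noindent\textbf{Arbitrary algorithms:} The first term of \eqref{eq:rate} is unavoidable.

\begin{theorem}\label{th:lower}
Let $\alpha d\le n$ and $p=\alpha/(4n)$. For every algorithm with output $\widehat w\in\cW$, there are a law $\cD\in\{\cD_0,\cD_p\}$ and an attack such that, with probability at least $\frac38$,
\[
R(\widehat w)-R(w^*)\ge\frac{\alpha d}{32n}.
\]
The Byzantine set of this attack is chosen once, independently of the true data.
\end{theorem}

The failure probability in \cite[Theorem 1]{Tao} is $(mn)^{-d}<\frac38$. Letting $T\to\infty$, we see that its conclusion can hold on these instances only if $\cE^2\ge\alpha d/(128n)$. The restriction $\alpha d\le n$ loses nothing, since $\sqrt{\alpha d/n}>\cE_0$ already implies $\alpha d<1$. Hence \eqref{eq:cond} is necessary for the stated rate, and by Corollary~\ref{cor}(ii) it is sufficient.

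For a concrete failure, take $d=1$, $n=m$ and $\alpha=m^{-1/2}$. Then $\cE_0^2=8m^{-2}\log m$, whereas $\alpha d/n=m^{-3/2}$. The gap is polynomial, so hidden logarithmic factors cannot close it.

\medskip\noindent\textbf{The original scale:} The term $\sqrt d\,v/s$ in $\cE(s)$ is present even without an attack.

\begin{theorem}\label{th:bias}
Let $\beta\le\frac14$, $s\ge\frac18$ and $p=(8s)^{-2}$. If $\cD=\cD_p$ and all devices are good, then with probability at least $\frac12$,
\[
\|g(0)-\nabla R(0)\|\ge\frac{\sqrt d}{16s}.
\]
\end{theorem}

For $s=s_0$ and $n\ge u_0$, this lower bound has order $d\sqrt{\log(mn)/n}$, matching Corollary~\ref{cor}(i). In this range, the original parameters satisfy \cite[Lemma 1]{Tao} only when $\alpha+m^{-1/2}$ is bounded away from zero.

\subsection{Analysis of the Instances}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Draw a full dataset $Z$ from $\cD_p$, and let $\mathcal B$ be the set of devices that have a nonzero sample in $Z$. Since $\E|\mathcal B|\le mnp=\alpha m/4$, we have $|\mathcal B|\le\alpha m$ with probability at least $\frac34$.

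Compare two runs of the algorithm with the same internal randomness. In the first, the law is $\cD_p$, the dataset is $Z$, and nobody deviates. In the second, the law is $\cD_0$, so all true samples are zero, and $Z$ is the adversary's private randomness. If $|\mathcal B|\le\alpha m$, the devices in $\mathcal B$ follow the protocol as though they held their part of $Z$. Otherwise nobody deviates.

When $|\mathcal B|\le\alpha m$, the two runs have the same output. That output is at distance at least $\|\mu_p\|/2$ from $\mu_p$ or from $0$. So in one of the two runs, with probability at least $\frac38$, the excess risk is at least $\|\mu_p\|^2/8=\alpha d/(32n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
All coordinates of $g(0)$ are equal. Since $\psi(0)=0$ and $|\psi|\le1$, we have $\E|g_{i,1}(0)|\le sp=\sqrt p/8$. At least $m/2$ values survive the trimming, so $|g_1(0)|\le\frac2m\sum_i|g_{i,1}(0)|$, where $g_1(0)$ is the first coordinate of $g(0)$. By Markov's inequality, $|g_1(0)|\le\sqrt p/2$ with probability at least $\frac12$. Every coordinate of $\nabla R(0)$ equals $-\sqrt p$, so on this event the error is at least $\sqrt{dp}/2=\sqrt d/(16s)$.
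\end{proof}

\section{Conclusions}\label{sec:concl}

The guarantees for BHGD follow from a comparison of order statistics, one product inequality, a net, and elementary estimates for a single gradient step. For fixed $\alpha$, this proves the main result of \cite{Tao} for the original algorithm. When $\alpha$ may tend to zero, the scale must be retuned and the Byzantine contribution to the gradient error becomes $\sqrt{\alpha d/n}$.

We have not analysed the compressed variant in \cite[Section 4]{Tao}, although Theorem~\ref{th:lower} applies to it as well. We also do not claim that the factor $d\sqrt{\log(mn)}$ in the sampling term of \eqref{eq:rate} is optimal.

\end{document}
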